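# FARKAS LEMMAS AND LAGRANGIAN DUALITIES FOR ALL COST FUNCTIONS WITH A GIVEN CONJUGATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a system of continuous convex inequalities, the Lagrangian dual problem depends on the convex cost function only through its conjugate. Without lower semicontinuity, the primal value does not. We study when the Farkas lemma holds for all cost functions with a given conjugate. In any locally convex space, strong duality holds for all feasible cost functions with continuous closure if and only if the characteristic cone is weak\*-closed and weak\*-locally compact. For an arbitrary proper closure on a separable Fréchet space, we give an exact formula for the largest primal value and show that a generic inner linearization attains it. In such spaces we deduce characterizations of the Farkas rule and the stable Farkas rule, and the necessity of a Slater-type condition. The formula fails in every Banach space with an uncountable biorthogonal system. An application to conic programming is given.

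**Key words.** convex inequality system, Farkas lemma, strong Lagrangian duality, dense convex set, Slater condition, conic programming

**AMS(MOS) Subject Classifications.** Primary, 90C34; 90C25. Secondary, 52A07; 46B26; 90C46

**1. Introduction.** This paper concerns the role of lower semicontinuity of the cost function in the problem

$$(P_h)\qquad \begin{aligned}&\text{Minimize} && h(x),\\ &\text{s. t.} && f_t(x)\le 0,\quad t\in T.\end{aligned} \tag{1.1}$$

Here $X$ is a real locally convex Hausdorff space, $T$ is any index set, and $h:X\to\mathbb R\cup\{+\infty\}$ is proper and convex but not necessarily lower semicontinuous (lsc). A convex set constraint, closed or not, is included by adding its indicator function to $h$. Our standing assumption is that

$$\text{each } f_t:X\to\mathbb R \text{ is convex and continuous, and } A:=\{x: f_t(x)\le0,\ \forall t\in T\}\ne\emptyset. \tag{1.2}$$

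The *Farkas rule* holds for $h$ if, for each $\alpha\in\mathbb R$,

$$[h\ge\alpha \text{ on } A]\iff\Big[\exists\lambda\in\mathbb R_+^{(T)}:\ h+\sum_{t\in T}\lambda_tf_t\ge\alpha \text{ on } X\Big], \tag{1.3}$$

where $\mathbb R_+^{(T)}$ is the set of finitely supported nonnegative families. The *stable Farkas rule* holds for $h$ if the Farkas rule holds for $h-p$ for all $p\in X^*$.

For lsc data, these rules are governed by the characteristic cone $K$ generated by the epigraphs of the conjugates $f_t^*$. In particular, the stable Farkas rule holds for a feasible lsc $h$ exactly when $\operatorname{epi}h^*+K$ is weak\*-closed. See [4, 5, 11, 15] for results of this type and [6, 7] for later developments. Such closedness conditions involve only the conjugates of the data, and they require no interior points.

Fang, Li and Ng [9] removed lower semicontinuity from this theory. Under (1.2), they characterize the stable Farkas rule for a feasible $h$ by the conical $(EHP)_h$,

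$$\operatorname{epi}(h+\delta_A)^*=\operatorname{epi}h^*+K. \tag{1.4}$$

When $\operatorname{cl}h$ is proper, [9, Proposition 3.3] splits (1.4) into the closedness of $\operatorname{epi}h^*+K$ and the identity

$$\operatorname{cl}(h+\delta_A)=\operatorname{cl}h+\delta_A, \tag{1.5}$$

a condition of a kind introduced in [13]. Unlike closedness, (1.5) is not determined by $h^*$ and $K$.

EXAMPLE 1.1. Let $X=l^2$, with the constraints $-\langle s,x\rangle\le0$, $s\in l^2_+$. Then $A=l^2_+$, and $K=(-l^2_+)\times\mathbb R_+$ is weak\*-closed. Let $D$ be the dense convex set of nonzero finitely supported sequences whose last nonzero term is negative. Put $h=0$ on $D$, $h(0)=1$, and $h=+\infty$ elsewhere. Then $h$ is convex and has the same conjugate as the zero function. The primal value is $1$ and the dual value is $0$.

This suggests the following question. *When do the conjugates of the data guarantee the Farkas rule? When they do not, how large can the duality gap be?* For a proper lsc convex function $F$, we therefore consider all proper convex functions $h$ with $h^*=F^*$. They share one dual problem. Our results are as follows.

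- Suppose that $F$ has a point of continuity. Then all these $h$ have the same primal value if and only if $A$ contains such a point, has a closed affine hull of finite codimension, and has nonempty relative interior for the Mackey topology. Otherwise there are feasible $h$ with arbitrarily large values (Theorem 3.3). Consequently, in [9, Theorem 5.4], continuity of $h$ can be weakened to continuity of $\operatorname{cl}h$ exactly when the closed cone $K$ is also locally compact (Corollary 3.5).
- For arbitrary $F$ on a separable Fréchet space, the largest primal value is given by a formula involving only $F$ and $K$. A single function attains it for all linear perturbations at once (Theorem 4.2). This answers the question in such spaces (Theorem 4.3) and shows that a Slater-type condition is necessary there (Theorem 4.4).
- The formula fails for suitable data in every Banach space with an uncountable biorthogonal system (Theorem 5.1). We have no characterization for nonseparable $X$ when $F$ has no point of continuity.

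In this sense, the advantage of closedness conditions over interiority conditions depends on lower semicontinuity.

Several sufficient conditions that need no semicontinuity are known. They include the quasi-continuity conditions of [16, 18], the conditions for partially finite programs in [1], and the quasi-relative interior conditions in [3]. The sufficiency part of Theorem 3.3 belongs to this line and is essentially Yamabe's interpolation argument [22]. Density of convex intersections, which is (1.5) for indicator functions, is studied for particular function spaces in [14]. A necessity theorem of a different kind, for lsc functions on Banach spaces, appears in [8]. To our knowledge, the converse statements and the formula proved here are new.

Section 2 fixes the notation and collects preliminary facts. Section 3 treats closures with a point of continuity, and Section 4 treats arbitrary closures. Section 5 discusses separability, and Section 6 contains the application to conic programming.

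**2. Notations and preliminary results.** We follow [9, 23]. Let $\Lambda(X)$ be the class of proper convex functions on $X$, and $\Gamma(X)$ the subclass of lsc ones. A function $h\in\Lambda(X)$ is *feasible* if $A\cap\operatorname{dom}h\ne\emptyset$, and $\Lambda_A(X)$ is the class of feasible functions. The closure $\operatorname{cl}h$ is the lsc hull of $h$, and $\operatorname{cont}h$ is the set of points at which $h$ is finite and continuous. For $F\in\Gamma(X)$, put

$$[F]:=\{h\in\Lambda(X):h^*=F^*\}=\{h\in\Lambda(X):\operatorname{cl}h=F\}.$$

Members of $[F]$ need not be feasible. Note that $[F-p]=[F]-p$ for $p\in X^*$.

The value of $(P_h)$ is $v(P_h):=\inf_Ah$. The dual problem $(D_h)$ is to maximize $\inf_X(h+\sum_t\lambda_tf_t)$ over $\lambda\in\mathbb R_+^{(T)}$. *Strong duality* holds for $h$ if the two values agree and $(D_h)$ has a solution. The characteristic cone is

$$K:=(\{0\}\times\mathbb R_+)+\operatorname{cone}\big(\cup_{t\in T}\operatorname{epi}f_t^*\big),$$

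where $\operatorname{cone}$ denotes the convex cone hull. We identify $k=(q,\beta)\in X^*\times\mathbb R$ with the affine function $k(x)=\langle q,x\rangle-\beta$. Each $f_t$ is the supremum of its continuous affine minorants, so

$$\delta_A(x)=\sup_{k\in K}k(x)\quad\text{for each }x\in X. \tag{2.1}$$

Under (1.2), the Moreau–Rockafellar theorem shows that the conical $(WEHP)_h$ of [9] coincides with (1.4). The next lemma is therefore contained in [9, Corollaries 3.4 and 5.6, Theorems 4.5, 5.1 and 5.4].

LEMMA 2.1. (i) *For $h\in\Lambda_A(X)$, the Farkas rule is equivalent to strong duality, and the stable Farkas rule is equivalent to (1.4).*

(ii) *For feasible $F\in\Gamma(X)$, the stable Farkas rule holds if and only if $\operatorname{epi}F^*+K$ is weak\*-closed.*

(iii) *The following are equivalent: $K$ is weak\*-closed; $K=\operatorname{epi}\delta_A^*$; strong duality holds for each $p\in X^*$; strong duality holds for each $h\in\Lambda(X)$ with $A\cap\operatorname{cont}h\neq\emptyset$.*

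LEMMA 2.2. *Let $F\in\Gamma(X)$ be feasible and let $h\in[F]$. Then $(D_h)$ and $(D_F)$ coincide, and $v(P_h)\ge v(P_F)$. The Farkas rule holds for $h$ if and only if it holds for $F$ and $v(P_h)=v(P_F)$.*

*Proof.* We have $h\ge F$, and a continuous function minorizes $h$ if and only if it minorizes $F$. This gives the first two assertions. It also shows that the right-hand side of (1.3) is the same statement for $h$ and for $F$. That statement implies $\alpha\le v(P_F)$, so the Farkas rule for $h$ forces $v(P_h)=v(P_F)$. When the values are equal, the left-hand sides of (1.3) agree as well. $\square$

LEMMA 2.3. *Let $Q\subseteq X$ be convex with $0\in Q$, let $E:=\operatorname{span}Q$, and let $Z$ be a finite-dimensional subspace. There is $b\in Q$ such that, for each $x\in E\cap(\operatorname{cone}Q+Z)$, one has $b+t(x-b)\in Q$ for all small $t>0$.*

*Proof.* Write the elements of a basis of $Z\cap E$ as $z_i=u_i-v_i$ with $u_i,v_i\in\operatorname{cone}Q$, and put $u:=\sum_i(u_i+v_i)$. Then $u\pm z_i\in\operatorname{cone}Q$. Hence each $z\in Z\cap E$ satisfies $z+cu\in\operatorname{cone}Q$ for some $c\ge0$. After rescaling we may assume that $u\in Q$. Put $b:=u/2$.

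If $x\in E\cap(\operatorname{cone}Q+Z)$, then $x\in\operatorname{cone}Q+(Z\cap E)$. Thus $x+cu=sy$ for some $c,s\ge0$ and $y\in Q$, and

$$b+t(x-b)=\Big(\frac{1-t}2-tc\Big)u+tsy.$$

For small $t>0$ the two coefficients are nonnegative and their sum is at most $1$. Since $0\in Q$, this point lies in $Q$. $\square$

**3. Closures with a point of continuity.** We call $A$ *quasi-solid* if $\operatorname{aff}A$ is closed and of finite codimension, and $A$ has nonempty interior in $\operatorname{aff}A$ for the Mackey topology $\tau(X,X^*)$. This is the given topology when $X$ is metrizable or barrelled.

By the Mackey–Arens and bipolar theorems, a closed convex set $W\ni0$ is a Mackey neighborhood of $0$ if and only if its polar $W^\circ:=\{q\in X^*:q\le1\text{ on }W\}$ is weak\*-compact.

The equivalence of (i) and (ii) below is known from the theory of quasi-continuous functions [16, 18]. In Banach spaces these conditions describe the compactly epi-Lipschitzian closed convex sets [2]. We include a proof because (iii) is needed later.

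LEMMA 3.1. *Let $a\in A$. The following statements are equivalent:*

(i) *$A$ is quasi-solid.*

(ii) *$\operatorname{epi}\delta_A^*$ is weak\*-locally compact.*

(iii) *$\operatorname{cone}(A-a)+Z=X$ for some finite-dimensional subspace $Z$, and every linear functional on $X$ that is bounded above on $A$ is continuous.*

*Proof.* We may assume that $a=0$. For a polytope $\Pi\ni0$, the set $A+\Pi$ is closed and convex. Put

$$N_\Pi:=\{(q,\beta)\in\operatorname{epi}\delta_A^*:\ \beta\le1,\ q\in\Pi^\circ\}.$$

This is a closed neighborhood of $0$ in the cone $\operatorname{epi}\delta_A^*$, and

$$(A+\Pi)^\circ\times\{1\}\subseteq N_\Pi\subseteq2(A+\Pi)^\circ\times[0,1].$$

The cone is locally compact if and only if some $N_\Pi$ is compact. Hence (ii) says that $A+\Pi$ is a Mackey neighborhood of $0$ for some such $\Pi$. This follows from (i), since a closed subspace of finite codimension is topologically complemented, and it implies (iii).

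Assume (iii). Then $E:=\operatorname{span}A$ has finite codimension. It is closed, because all linear functionals vanishing on it are continuous. By Lemma 2.3 there is $b\in A$ such that $A-b$ is absorbing in $E$. Let $\Pi$ be an absorbing polytope in a complement of $E$. Then $W:=A-b+\Pi$ is closed, convex and absorbing.

By Tychonoff's theorem, the set of all linear functionals that are at most $1$ on $W$ is compact for pointwise convergence. By (iii), this set is $W^\circ$. So $W$ is a Mackey neighborhood of $0$. Since $W\cap E=A-b$, (i) holds. $\square$

The next lemma adapts Klee's construction of ubiquitous convex sets [17] so that a given cone is avoided.

LEMMA 3.2. *Let $R\subseteq X$ be a convex cone with $0\in R$, such that $R+Z\ne X$ for every finite-dimensional subspace $Z$. Then there is a dense convex set $D_0\subseteq X\setminus R$ with $tD_0=D_0$ for all $t>0$.*

*Proof.* Choose a set $\{s_\xi:\xi<\kappa\}$ of least cardinality $\kappa$ whose span, added to $R$, gives $X$. Then $\kappa$ is infinite. For $\xi<\kappa$, put

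$$R_\xi:=R+\operatorname{span}\{s_\eta:\eta<\xi\},\qquad L_\xi:=R_\xi\cap(-R_\xi).$$

The subspaces $L_\xi$ increase and their union is $X$. By minimality of $\kappa$, we can pick $y_\xi\in X\setminus R_\xi$. Let $\nu(\xi)>\xi$ be the least index with $y_\xi\in L_{\nu(\xi)}$.

Define $I\subseteq\kappa$ recursively by declaring that $\xi\in I$ if and only if $\nu(\eta)\le\xi$ for all $\eta\in I$ with $\eta<\xi$. The set $I$ has no largest element $\eta$, for then $\nu(\eta)$ would belong to $I$. If $\sup I<\kappa$, then $\sup I$ would belong to $I$ and be its largest element. So $I$ is cofinal in $\kappa$. Put

$$D_0:=\bigcup_{\xi\in I}\{l+ty_\xi:\ l\in L_\xi,\ t>0\}.$$

For $\eta<\xi$ in $I$, we have $L_\eta+\mathbb Ry_\eta\subseteq L_\xi$. Hence $D_0$ is closed under addition and under multiplication by positive scalars. It misses $R$, since $l+ty_\xi\in R$ would give $y_\xi\in R_\xi$. Finally, each $x\in X$ lies in some $L_\xi$ with $\xi\in I$, and $x+ty_\xi\to x$ as $t\downarrow0$. $\square$

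THEOREM 3.3. *Let $F\in\Gamma(X)$ be feasible, with $\operatorname{cont}F\ne\emptyset$.*

(i) *If $A\cap\operatorname{cont}F\ne\emptyset$ and $A$ is quasi-solid, then $v(P_h)=v(P_F)$ for all $h\in[F]$.*

(ii) *Otherwise, for each $M\in\mathbb R$ there is $h\in[F]$ with $M\le v(P_h)<+\infty$.*

*Proof.* Put $U:=\operatorname{cont}F=\operatorname{int}\operatorname{dom}F$. For $x\in\operatorname{dom}F$ and $u\in U$, the points $x_t:=(1-t)x+tu$ satisfy

$$x_t\in U\quad(0<t\le1),\qquad\limsup_{t\downarrow0}F(x_t)\le F(x). \tag{3.1}$$

(i) Let $h\in[F]$ and $\alpha>v(P_F)$. By (3.1) with $u\in A\cap U$, the open convex set $U_\alpha:=\{x\in U:F(x)<\alpha\}$ meets $A$. It therefore meets the Mackey relative interior of $A$. Thus there is a Mackey-open convex set $O\subseteq U_\alpha$ with $\emptyset\ne O\cap\operatorname{aff}A\subseteq A$.

The set $D:=\{x:h(x)<\alpha\}$ is convex and its closure contains $U_\alpha$. The closure of a convex set is also its Mackey closure, so $D\cap O$ is Mackey-dense in $O$.

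Write $\operatorname{aff}A=\ell^{-1}(c)$, where $\ell:X\to\mathbb R^r$ is continuous, linear and onto. Then $\ell(D\cap O)$ is a dense convex subset of the open convex set $\ell(O)\subseteq\mathbb R^r$, and so equals it. As $c\in\ell(O)$, the set $D$ meets $O\cap\operatorname{aff}A\subseteq A$. Hence $v(P_h)<\alpha$.

(ii) By (3.1), a convex function $h\ge F$ that equals $F$ on a dense subset of $U$ belongs to $[F]$.

Suppose first that some discontinuous linear functional $\varphi$ is bounded above on $A$. Put

$$h:=\max\{F,\ M+\sup\nolimits_A\varphi-\varphi\}.$$

Since $\varphi$ is unbounded above on every nonempty open set, $h=F$ on a dense subset of $U$. Also $\operatorname{dom}h=\operatorname{dom}F$, and $h\ge M$ on $A$. So $h$ is as required.

Now suppose that there is no such functional. If $A\cap U=\emptyset$, choose $a\in A\cap\operatorname{dom}F$ and put $D:=U$. Otherwise choose $a\in A\cap U$. Then $A$ is not quasi-solid, so by Lemma 3.1 we may apply Lemma 3.2 to $R:=\operatorname{cone}(A-a)$. In this case put $D:=U\cap(a+D_0)$.

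In both cases $D$ is a dense convex subset of $U$ that misses $A$, and $(1-t)x+ta\in D$ for $x\in D$ and $0\le t<1$. Put $h:=F$ on $D$, $h(a):=\max\{M,F(a)\}$, and $h:=+\infty$ elsewhere. Then $h\geq F$, with equality on every open segment joining two distinct points of $D\cup\{a\}$. So $h$ is convex, $h\in[F]$ and $v(P_h)=h(a)$. $\square$

Combining this with Lemmas 2.1(ii) and 2.2, applied to $F-p$ for $p\in X^*$, gives the following.

THEOREM 3.4. *Let $F\in\Gamma(X)$ be feasible, with $\operatorname{cont}F\ne\emptyset$. The following statements are equivalent:*

(i) *The stable Farkas rule holds for all $h\in[F]$.*

(ii) *The stable Farkas rule holds for all feasible $h\in[F]$.*

(iii) *$\operatorname{epi}F^*+K$ is weak\*-closed, $A\cap\operatorname{cont}F\ne\emptyset$, and $A$ is quasi-solid.*

*The same equivalences hold for the Farkas rule, if the closedness in (iii) is replaced by the Farkas rule for $F$.*

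The next corollary is the counterpart of [9, Theorem 5.4] in which the hypothesis is placed on $\operatorname{cl}h$.

COROLLARY 3.5. *The following statements are equivalent:*

(i) *$K$ is weak\*-closed and weak\*-locally compact.*

(ii) *$K=\operatorname{epi}\delta_A^*$ and $A$ is quasi-solid.*

(iii) *Strong duality holds for each $h\in\Lambda_A(X)$ with $A\cap\operatorname{cont}(\operatorname{cl}h)\ne\emptyset$.*

(iv) *Strong duality holds for each $h\in\Lambda_A(X)$ with $\operatorname{cl}h\in X^*$.*

*Proof.* Lemmas 2.1(iii) and 3.1 give (i)$\Leftrightarrow$(ii). If (ii) holds and $h$ is as in (iii), then $F:=\operatorname{cl}h$ belongs to $\Gamma(X)$ and satisfies the Farkas rule by Lemma 2.1. Theorem 3.4 then gives (iii). The implication (iii)$\Rightarrow$(iv) is clear. Finally, (iv) implies $K=\operatorname{epi}\delta_A^*$ by Lemma 2.1(iii), and it implies that $A$ is quasi-solid by Theorem 3.4 with $F=0$. $\square$

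For real-valued cost functions on a Banach space, only the codimension condition remains.

THEOREM 3.6. *Let $X$ be a Banach space. Strong duality holds for every convex $h:X\to\mathbb R$, continuous or not, if and only if $K$ is weak\*-closed and $\operatorname{aff}A$ has finite codimension.*

*Proof.* Assume that $0\in A$ and put $E:=\operatorname{span}A$.

($\Rightarrow$). The cone $K$ is closed by Lemma 2.1(iii). Suppose that $E$ has infinite codimension. Then either $E$ is not closed or $X/E$ is an infinite-dimensional Banach space. In both cases some discontinuous linear functional $\varphi$ vanishes on $E$. But then $v(P_\varphi)=0$, while each function $\varphi+\sum_t\lambda_tf_t$ is unbounded below.

($\Leftarrow$). Let $\alpha:=v(P_h)$, which we may assume to be finite. By the algebraic Hahn–Banach theorem, there are a linear functional $\varphi$ and $c\in\mathbb R$ with $h\ge\varphi+c$ on $X$ and $\varphi+c\ge\alpha$ on $A$. By Lemma 2.1(iii), it suffices to prove that $\varphi$ is continuous.

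Let $B:=\{x\in A:\|x\|\le1\}$. We first show that $\varphi$ is bounded on $B$. Otherwise there are $x_n\in B$ with $\varphi(x_n)\ge4^n$. For each $n$, the point $x:=\sum_{i\ge1}2^{-i}x_i$ lies in $2^{-n}x_n+(1-2^{-n})B$. So $\varphi(x)\ge2^n-|\alpha-c|$ for all $n$, which is impossible.

Let $Z$ be a complement of $E$, with unit ball $B_Z$. The bounded operator $(\mu,z)\mapsto\sum_{b\in B}\mu_bb+z$ maps $l^1(B)\times Z$ onto $X$. By the open mapping theorem, $B-B+B_Z$ is a neighborhood of $0$. Since $\varphi$ is bounded on this set, it is continuous. $\square$

**4. Arbitrary closures.** In this section $F\in\Gamma(X)$ is feasible. We equip $G:=\operatorname{dom}F$ with the topology $\tau_F$ in which $y\to x$ means that $y\to x$ in $X$ and $F(y)\to F(x)$. This is the $F$-attentive convergence of [20]. The letters $V_1,\dots,V_m$ always denote finitely many nonempty $\tau_F$-open subsets of $G$.

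Fix $a\in A\cap G$ and $M\in[F(a),+\infty]$, and put

$$\mathcal H:=\{h\in[F]:h(a)\le M\}.$$

Taking $M=+\infty$ gives all of $[F]$. Letting $a$ and a finite $M$ vary gives all feasible members of $[F]$. Define

$$\omega_{a,M}(F):=\inf_{V_1,\dots,V_m}\ \sup_{k\in K}\ \min\Big\{M+k(a),\ \sup_{V_1}(F+k),\dots,\sup_{V_m}(F+k)\Big\}, \tag{4.1}$$

where $m$ also varies. For $M=+\infty$ the first entry drops out, and we write $\omega(F)$.

For a closed convex set $B\subseteq X$ and $y_1,\dots,y_m\in G$, let

$$\phi_B(y_1,\dots,y_m):=\inf\Big\{\theta_0M+\sum_{j=1}^m\theta_jF(y_j):\ \theta_j\ge0,\ \sum_{j=0}^m\theta_j=1,\ \theta_0a+\sum_{j=1}^m\theta_jy_j\in B\Big\}.$$

Here $\inf\emptyset=+\infty$, and all terms with index $0$ are omitted if $M=+\infty$. Put

$$s_B:=\inf_{V_1,\dots,V_m}\ \sup_{y_j\in V_j}\ \phi_B(y_1,\dots,y_m).$$

For a sequence $y=(y_i)\in G^{\mathbb N}$, define the *inner linearization* (cf. [10])

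$$h_y(x):=\inf_m\phi_{\{x\}}(y_1,\dots,y_m).$$

This function is convex and satisfies $h_y\ge F$, $h_y(y_i)=F(y_i)$ and $h_y(a)\le M$. Moreover,

$$\inf_Bh_y=\inf_m\phi_B(y_1,\dots,y_m). \tag{4.2}$$

The category argument in the next lemma is of the type introduced by Mycielski [19].

LEMMA 4.1. *Let $B\subseteq X$ be closed and convex.*

(i) *$\inf_Bh\le s_B$ for each $h\in\mathcal H$.*

(ii) *If $X$ is a separable Fréchet space, then $(G,\tau_F)^{\mathbb N}$ is a Polish space. For all $y$ in a comeager subset of it, $h_y\in\mathcal H$ and $\inf_Bh_y=s_B$.*

*Proof.* (i) Let $V_1,\dots,V_m$ and $\varepsilon>0$ be given, and let $x\in V_j$. Since $\operatorname{cl}h=F$, there is a net $z_\iota\to x$ with $h(z_\iota)\to F(x)$. As $F\le h$ and $F$ is lsc, also $F(z_\iota)\to F(x)$. So we can choose $y_j\in V_j$ with $h(y_j)\le F(y_j)+\varepsilon$. Convexity of $h$ gives $\inf_Bh\le\phi_B(y_1,\dots,y_m)+\varepsilon$, and (i) follows.

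(ii) The space $(G,\tau_F)$ is homeomorphic to the graph of $F$, which is

$$\operatorname{epi}F\setminus\bigcup_{n\ge1}\big(\operatorname{epi}F+(0,1/n)\big).$$

This is a $G_\delta$ subset of $X\times\mathbb R$, so $(G,\tau_F)$ and its countable power are Polish.

For each member of a countable base of nonempty open subsets of $G$, the sequences that enter it form a dense open set. Hence the $\tau_F$-dense sequences form a comeager set. For such a sequence $y$, the relations $h_y\ge F$ and $h_y(y_i)=F(y_i)$ give $\operatorname{cl}h_y=F$, so $h_y\in\mathcal H$.

The function $\phi_B$ is lsc on $G^m$. Indeed, the weights range over a compact simplex, $B$ is closed, and $F$ is $\tau_F$-continuous. So, for $m\in\mathbb N$ and rational $\alpha<s_B$, the set

$$\{y\in G^{\mathbb N}:\phi_B(y_1,\dots,y_m)>\alpha\}$$

is open. By the definition of $s_B$, it is also dense. If a $\tau_F$-dense sequence $y$ lies in all these countably many sets, then $\inf_Bh_y\ge s_B$ by (4.2). Equality follows from (i). $\square$

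THEOREM 4.2. *Let $X$ be a separable Fréchet space. Then*

$$\max\{v(P_h):\ h\in[F],\ h(a)\le M\}=\omega_{a,M}(F). \tag{4.3}$$

*Moreover, for all $y$ in a comeager subset of $G^{\mathbb N}$, one has $h_y\in\mathcal H$ and*

$$\operatorname{cl}(h+\delta_A)\le\operatorname{cl}(h_y+\delta_A)\quad\text{for each }h\in\mathcal H. \tag{4.4}$$

*For such $y$, the function $h_y$ maximizes $v(P_{h-p})$ over $h\in\mathcal H$ for every $p\in X^*$.*

*Proof.* By Lemma 4.1, the maximum in (4.3) exists and equals $s_A$. By (2.1),

$$\phi_A(y_1,\dots,y_m)=\inf_\theta\ \sup_{k\in K}\Big[\theta_0\big(M+k(a)\big)+\sum_{j=1}^m\theta_j(F+k)(y_j)\Big],$$

where $\theta$ ranges over the unit simplex. The bracket is affine in $\theta$ and in $k$, the simplex is compact, and $K$ is convex. The minimax theorem [23, Theorem 2.10.2] therefore gives

$$\phi_A(y_1,\dots,y_m)=\sup_{k\in K}\min\{M+k(a),\ (F+k)(y_1),\dots,(F+k)(y_m)\}.$$

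The points $y_j\in V_j$ vary independently. Taking the supremum over them, and then the infimum over $V_1,\dots,V_m$, yields $s_A=\omega_{a,M}(F)$.

Let $\mathcal B$ be a countable family of closed convex sets that contains a neighborhood base at every point of $X$. Apply Lemma 4.1 to each set $A\cap B$, $B\in\mathcal B$. For all $y$ in a comeager set, we obtain $h_y\in\mathcal H$ and

$$\inf_{A\cap B}h\le\inf_{A\cap B}h_y\quad\text{for each }h\in\mathcal H\text{ and }B\in\mathcal B.$$

For any function $g$, we have $(\operatorname{cl}g)(x)=\sup\{\inf_Bg:\ B\in\mathcal B,\ x\in\operatorname{int}B\}$. This proves (4.4). The last assertion follows because $\inf(g-p)=\inf(\operatorname{cl}g-p)$. $\square$

The first inequality of Lemma 4.1 and the identity $s_A=\omega_{a,M}(F)$ hold in every locally convex space. Separability and completeness are used only for the lower bound.

Theorem 4.2 and Lemmas 2.1(ii) and 2.2 now give the answer to the question of Section 1.

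THEOREM 4.3. *Let $X$ be a separable Fréchet space and let $F\in\Gamma(X)$ be feasible.*

(i) *The Farkas rule holds for all $h\in[F]$ if and only if it holds for $F$ and $\omega(F)=v(P_F)$. This equality means that*

$$\begin{gathered}\text{for each }\alpha>v(P_F)\text{ there are }V_1,\dots,V_m\text{ such that}\\ \text{every }k\in K\text{ satisfies }F+k\le\alpha\text{ on at least one }V_j.\end{gathered} \tag{4.5}$$

(ii) *The Farkas rule holds for all feasible $h\in[F]$ if and only if it holds for $F$ and $\omega_{a,M}(F)=v(P_F)$ for all $a\in A\cap\operatorname{dom}F$ and all finite $M\ge F(a)$.*

(iii) *The stable Farkas rule holds for all $h\in[F]$ (resp. all feasible $h\in[F]$) if and only if $\operatorname{epi}F^*+K$ is weak\*-closed and the equalities in (i) (resp. (ii)) hold for $F-p$, for every $p\in X^*$.*

The next theorem shows that an interiority condition is necessary even when $\operatorname{dom}F$ has empty interior. Along segments from a suitable feasible point into $\operatorname{dom}F$, the constraints must reduce to finitely many linear equations.

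THEOREM 4.4. *Let $X$ be a separable Fréchet space, let $F\in\Gamma(X)$ be feasible, and put $Q:=A\cap\operatorname{dom}F$. Suppose that $v(P_h)$ is bounded above over the feasible $h\in[F]$. This holds, in particular, if the Farkas rule holds for all of them. Then:*

(i) *$\operatorname{aff}Q$ has finite codimension in $\operatorname{aff}\operatorname{dom}F$.*

(ii) *There is $b\in Q$ such that, for each $x\in\operatorname{dom}F\cap\operatorname{aff}Q$, one has $b+t(x-b)\in A$ for all small $t>0$.*

*Proof.* We may assume that $0\in Q$. Take $a=0$ and a finite $M\ge F(0)$ strictly larger than the upper bound. Then $s_A<M$ by Lemma 4.1. So there are $V_1,\dots,V_m$ with $\phi_A<M$ on $V_1\times\dots\times V_m$. The choice $\theta_0=1$ has cost $M$. Hence, for any $y_j\in V_j$, there are weights with

$$\theta_0<1\quad\text{and}\quad\sum_{j=1}^m\theta_jy_j\in Q.$$

Fix $x_j\in V_j$ and put $Z:=\operatorname{span}\{x_1,\dots,x_m\}$. Let $x\in\operatorname{dom}F$. Since $F$ is convex and lsc, the point $y_j:=(1-t)x_j+tx$ tends to $x_j$ in $\tau_F$ as $t\downarrow0$. For small $t>0$ we therefore get $t(1-\theta_0)x\in Q+Z$ for some $\theta_0<1$. Thus

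$$\operatorname{dom}F\subseteq\operatorname{cone}Q+Z.$$

This gives (i), and (ii) follows from Lemma 2.3. $\square$

In contrast with Theorem 3.3, the largest gap can be finite and positive. The following example also shows that the conclusions of Theorem 4.4 do not suffice for the Farkas rule.

EXAMPLE 4.1. In $l^2$, indexed by $n\ge0$, let $G:=\{x:|x_n|\le2^{-n},\ \forall n\}$ and $F(x):=x_0+\delta_G(x)$. Take the constraints

$$f_n(x):=2^nx_n-1-x_0\le0,\quad n\ge1.$$

Then $v(P_F)=-1$, and $\lambda=0$ is a multiplier. Also $f_n(0)=-1$ for all $n$.

For $\varepsilon>0$, the $\tau_F$-open set $\{x\in G:0<x_0<\varepsilon\}$ lies in $A$. So $\omega(F)\le0$. Conversely, given $V_1,\dots,V_m$, for all large $n$ each $V_j$ contains a point with $x_n=2^{-n}$. At such a point $F+f_n=0$. Hence $\omega(F)=0$. Every $h\in[F]$ is feasible, and the largest duality gap is exactly $1$.

More than one open set may be needed in (4.5), even when the codimension in Theorem 4.4 is zero.

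EXAMPLE 4.2. In $l^2$, indexed by $n\geq1$, let $G:=\{x\ge0:\sum_nx_n\le1\}$ and $F:=\delta_G$. Impose $\sum_{n\in I}x_n\le\frac12$ for every finite set $I$ of indices of the same parity. Then $A\cap G\supseteq\frac12G$.

Spreading mass over many coordinates costs little in norm. So the points of total mass one whose even and odd masses differ are dense in $G$. These points lie outside $A$, and therefore no single open set satisfies (4.5).

Now take $V_j:=\{x\in G:x_j>\frac12\}$ for $j=1,2$. Every segment from $V_1$ to $V_2$ contains a point with equal even and odd masses, and this point lies in $A$. Thus $\omega(F)=0=v(P_F)$, and the Farkas rule holds for all $h\in[F]$.

**5. The role of separability.** The results of Section 3 need no separability. We now show that Theorems 4.2 and 4.3(i) do need it.

A biorthogonal system is a family $(x_i,x_i^*)$ in $X\times X^*$ with $\langle x_i^*,x_j\rangle=\delta_{ij}$. Uncountable ones exist in $l^\infty$ and in every nonseparable reflexive space [12]. Under Martin's Maximum, they exist in every nonseparable Banach space [21].

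THEOREM 5.1. *Let $X$ be a Banach space with an uncountable biorthogonal system. Then there are a closed convex set $G$ and a family of continuous affine constraints with the following properties, where $F:=\delta_G$. Every $h\in[F]$ has $v(P_h)=0$ and satisfies the Farkas rule, but $\omega(F)=+\infty$.*

*Proof.* Let $J$ be a set of cardinality $\aleph_1$. Label $\aleph_1$ members of the system as $u$, $e_i$ and $z_{i,n}$, where $i\in J$ and $n\in\mathbb N$. Denote the corresponding functionals by $u^*$, $e_i^*$ and $z_{i,n}^*$. Rescale so that $\|z_{i,n}\|=2^{-n}$.

Let $G_0$ be the convex set of finite sums $\sum\xi_{i,n}z_{i,n}$ with $0\le\xi_{i,n}\le1$. Put

$$G_1:=\operatorname{co}\big(G_0\cup\{u+e_i:i\in J\}\big),\qquad G:=\operatorname{cl}G_1.$$

For $i\in J$, $n\in\mathbb N$ and finite $I\subseteq J$, consider the continuous affine functions

$$d_{i,n}:=1-u^*-z_{i,n}^*,\qquad r_I:=u^*-\sum_{i\in I}e_i^*.$$

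These functions and the functionals $e_i^*$ are nonnegative on $G_0$ and at each $u+e_i$, and hence on $G$. The constraints are

$$f_{I,n}:=\frac14-r_I-\sum_{i\in I}d_{i,n}\le0.$$

Let $h\in[F]$ and $\varepsilon>0$. The convex set $D:=\{x:h(x)<\varepsilon\}$ is a dense subset of $G$. Choose $x\in D$ with $u^*(x)<\frac14$. This point is the limit of a sequence in $G_1$, and that sequence involves only countably many indices. So there is $i\in J$ with $z_{i,n}^*(x)=0$ for all $n$. Thus $d_{i,n}(x)>\frac34$ for all $n$.

Next choose $y\in D$ with $e_i^*(y)>\frac34$. The midpoint $c:=(x+y)/2$ lies in $D$ and satisfies

$$e_i^*(c)>\tfrac38,\qquad d_{i,n}(c)>\tfrac38\quad\text{for all }n.$$

If $i\in I$, the second inequality gives $f_{I,n}(c)<0$. If $i\notin I$, then $r_I(c)=r_{I\cup\{i\}}(c)+e_i^*(c)>\frac38$, and again $f_{I,n}(c)<0$. Hence $c\in A$. Since $h\ge0$ and $\varepsilon$ is arbitrary, $v(P_h)=0$, and $\lambda=0$ is a multiplier.

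Now let $V_1,\dots,V_m$ be nonempty relatively open subsets of $G$, and pick $y_j\in V_j\cap G_1$. There is a finite $I\subseteq J$ such that

$$y_j=(1-s_j)g_j+\sum_{i\in I}\mu_{j,i}(u+e_i),\qquad g_j\in G_0,\quad\mu_{j,i}\ge0,\quad s_j=\sum_{i\in I}\mu_{j,i}\le1.$$

For large $n$, no $g_j$ involves a vector $z_{i,n}$. The points

$$y_j':=y_j+(1-s_j)\sum_{i\in I}z_{i,n}$$

then belong to $G_1$, and $\|y_j'-y_j\|\le|I|2^{-n}$. So $y_j'\in V_j$ for all $j$ once $n$ is large enough.

We have $r_I(y_j')=0$ and $d_{i,n}(y_j')=0$ for $i\in I$. Thus $f_{I,n}(y_j')=\frac14$ for every $j$. Taking $k=tf_{I,n}\in K$ in (4.1) and letting $t\to\infty$ gives $\omega(F)=+\infty$. $\square$

**6. Applications to conic programming.** Let $X$ and $Y$ be Banach spaces, let $S\subseteq Y$ be a closed convex cone, and let $g:X\to Y$ be continuous and $S$-convex. Consider the feasible problem

$$\begin{aligned}&\text{Minimize} && h(x),\\ &\text{s. t.} && g(x)\in-S.\end{aligned} \tag{6.1}$$

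As in [9, Section 6], this is (1.1) with the constraints $\langle\lambda,g(\cdot)\rangle\le0$, where $\lambda$ ranges over the positive polar cone $S^\oplus$. The problem $(D_h)$ is the usual Lagrangian dual of (6.1), and the results of Sections 3 and 4 apply. For a surjective affine map $g$, those of Section 3 become conditions on $S$ alone.

THEOREM 6.1. *Let $g(x)=Lx-c$, where $L:X\to Y$ is a bounded linear surjection and $c\in Y$.*

(i) *Strong duality holds for every continuous convex $h:X\to\mathbb R$.*

(ii) *It holds for every convex $h:X\to\mathbb R$ if and only if $S-S$ has finite codimension in $Y$.*

(iii) *It holds for every $h\in\Lambda_A(X)$ whose closure is real-valued and continuous if and only if $S-S$ is closed and of finite codimension, and $S$ has nonempty interior in $S-S$.*

*Proof.* We have $A=L^{-1}(c-S)$. If $p\in X^*$ is bounded below on $A$, it vanishes on $\ker L$. So $p=-\lambda\circ L$ for some $\lambda\in Y^*$, and boundedness below forces $\lambda\in S^\oplus$. The function $p+\langle\lambda,g(\cdot)\rangle$ is then constant, with value $-\langle\lambda,c\rangle=v(P_p)$. By Lemma 2.1(iii), $K$ is weak\*-closed and the classical statement (i) holds.

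The map $L$ is open, and $\operatorname{aff}A=L^{-1}(c+S-S)$. Hence the sets $A$ and $S$ have affine hulls of the same codimension, and $A$ is quasi-solid if and only if $S$ is. Now (ii) follows from Theorem 3.6, and (iii) from Corollary 3.5. $\square$

The three classes of cost functions lead to different conditions. If $Y$ is infinite-dimensional and $S=\{0\}$, strong duality holds throughout the class in (i), but not throughout either of the other two. For $S=l^2_+$, it holds throughout the classes in (i) and (ii), but not throughout the class in (iii). For the positive cone of $C[0,1]$, it holds throughout all three.

#### REFERENCES

[1] J. M. Borwein and A. S. Lewis, *Partially finite convex programming, Part I: Quasi relative interiors and duality theory*, Math. Program., 57 (1992), pp. 15-48.

[2] J. M. Borwein, Y. Lucet and B. Mordukhovich, *Compactly epi-Lipschitzian convex sets and functions in normed spaces*, J. Convex Anal., 7 (2000), pp. 375-393.

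[3] R. I. Boţ, E. R. Csetnek and G. Wanka, *Regularity conditions via quasi-relative interior in convex programming*, SIAM J. Optim., 19 (2008), pp. 217-233.

[4] R. I. Boţ, S. M. Grad and G. Wanka, *On strong and total Lagrange duality for convex optimization problems*, J. Math. Anal. Appl., 337 (2008), pp. 1315-1325.

[5] N. Dinh, M. A. Goberna, M. A. López and T. Q. Son, *New Farkas-type constraint qualifications in convex infinite programming*, ESAIM Control Optim. Calc. Var., 13 (2007), pp. 580-597.

[6] N. Dinh, M. A. Goberna, M. A. López and M. Volle, *Relaxed Lagrangian duality in convex infinite optimization: reducibility and strong duality*, arXiv:2106.01662.

[7] N. Dinh, M. A. Goberna and M. Volle, *Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria*, arXiv:2503.04226.

[8] E. Ernst and M. Théra, *On the necessity of the Moreau-Rockafellar-Robinson qualification condition in Banach spaces*, Math. Program., 117 (2009), pp. 149-161.

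[9] D. H. Fang, C. Li and K. F. Ng, *Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming*, SIAM J. Optim., 20 (2009), pp. 1311-1332.

[10] A. M. Geoffrion, *Elements of large-scale mathematical programming, Part I: Concepts*, Management Sci., 16 (1970), pp. 652-675.

[11] M. A. Goberna, V. Jeyakumar and M. A. López, *Necessary and sufficient constraint qualifications for solvability of systems of infinite convex inequalities*, Nonlinear Anal., 68 (2008), pp. 1184-1194.

[12] P. Hájek, V. Montesinos, J. Vanderwerff and V. Zizler, *Biorthogonal Systems in Banach Spaces*, Springer, New York, 2008.

[13] A. Hantoute, M. A. López and C. Zălinescu, *Subdifferential calculus rules in convex analysis: A unifying approach via pointwise supremum functions*, SIAM J. Optim., 19 (2008), pp. 863-882.

[14] M. Hintermüller, C. N. Rautenberg and S. Rösel, *Density of convex intersections and applications*, Proc. R. Soc. A, 473 (2017), 20160919.

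[15] V. Jeyakumar and G. M. Lee, *Complete characterizations of stable Farkas' lemma and cone-convex programming duality*, Math. Program., 114 (2008), pp. 335-347.

[16] J.-L. Joly and P.-J. Laurent, *Stability and duality in convex minimization problems*, Rev. Française Informat. Recherche Opérationnelle, 5 (1971), pp. 3-42.

[17] V. L. Klee, *Convex sets in linear spaces*, Duke Math. J., 18 (1951), pp. 443-466.

[18] M. Moussaoui and M. Volle, *Quasicontinuity and united functions in convex duality theory*, Comm. Appl. Nonlinear Anal., 4 (1997), pp. 73-89.

[19] J. Mycielski, *Independent sets in topological algebras*, Fund. Math., 55 (1964), pp. 139-147.

[20] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[21] S. Todorčević, *Biorthogonal systems and quotient spaces via Baire category methods*, Math. Ann., 335 (2006), pp. 687-715.

[22] H. Yamabe, *On an extension of the Helly's theorem*, Osaka Math. J., 2 (1950), pp. 15-17.

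[23] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, New Jersey, 2002.
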